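# Approximating the Shapley Value at the Rate of the Game's Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley values of an $n$-player game with bounded worth can be approximated to total squared error $O(n/T)$ from $T$ evaluations of the value function. We show that, up to logarithmic factors, $n$ can be replaced by $V(1+V)$, where the *variation* $V$ is the sum of the players' mean absolute marginal contributions. No monotonicity or other structure is assumed, $V$ need not be known, and the bound holds for every budget. Our algorithm, *Branching SVARM*, grows a branching process from each sampled coalition. In expectation, this process finds every marginal contribution with exactly the frequency that an importance sampler knowing the whole game would choose. A multiscale refinement is nearly minimax optimal under any constraints on the variation of blocks of players. We also determine, up to logarithms, what is achievable when all coalitions are chosen in advance. In particular, such algorithms need nearly $n^2$ evaluations for an accurate allocation even in monotone simple games, while ours needs nearly $n$ in every bounded game of polylogarithmic variation.

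## 1 Introduction

The Shapley value (Shapley, 1953) divides the worth of a cooperative game among its players by averaging their marginal contributions. In machine learning the players are features or training points, and evaluating a coalition means running or retraining a model. Approximation algorithms are therefore compared by their error after a budget of $T$ evaluations.

Kolpaczki et al. (2023) observed that a sampled marginal contribution informs about one player, whereas a sampled coalition can inform about all of them. Their algorithms SVARM and Stratified SVARM reach variance $\tilde O(1/T)$ per player, and later work removed the logarithm. However, the total squared error is then still of order $n/T$. If the Shapley values are of size $1/n$, about $n^2$ evaluations are needed before this guarantee says anything about them.

Often the marginal contributions are sparse. Most training points do not change a nearest-neighbor prediction, for example, but those that do depend on the coalition and can change it in either direction. Sampling marginal contributions then spends most of the budget on zeros, while sampling coalitions passes every fluctuation on to every player. Ideally one would sample each marginal contribution in proportion to its magnitude, but this seems to require knowing the game. Kolpaczki et al. close by asking which properties of a game explain the performance of different algorithms, and whether monotonicity or submodularity helps. We answer these questions in terms of the variation $V$.

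**Contribution.** We show that the ideal sampling frequencies can be realized exactly, in expectation, for every game (Theorem 1). On games with range at most one, the resulting algorithm has total squared error
$$O\big(V(1+V)\log^2 n\,/\,T\big)$$
(Corollary 1). The variation is at most logarithmic in $n$ for bounded monotone games, bounded submodular games, and several standard learning scenarios. For all of these, the guarantee improves on $O(n/T)$ by nearly a factor of $n$. A refinement automatically selects the best resolution between single players and whole coalitions (Theorem 4).

We complement these results with lower bounds (Theorems 5 and 6). Consider games with range at most one and variation at most $v$, where $1\le v\le\sqrt n$, $T\ge v^2$, and $T$ is at most a small exponential in $n$. Up to factors polylogarithmic in $nT$, the optimal total squared errors are as follows.

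| Coalitions chosen in advance | Coalitions chosen adaptively |
|---|---|
| $\min\{n/T,\ v/\sqrt T\}$ | $v^2/T$ |

Thus adaptivity squares the error for small budgets and divides it by $n/v^2$ for large ones.

## 2 Related Work

ApproShapley (Castro et al., 2009) samples marginal contributions along random permutations. SVARM (Kolpaczki et al., 2023) reuses each sampled coalition for many players. Li and Yu (2024) and Li et al. (2026) sharpened this approach. The latter obtain $\ell_2$ error $\varepsilon$ with probability $1-\delta$ from $O(n\varepsilon^{-2}\log(1/\delta))$ evaluations, which is the best guarantee for general bounded games known to us.

Regression and surrogate methods (Lundberg and Lee, 2017; Musco and Witter, 2025; Witter et al., 2025; Liu et al., 2026) benefit when a tractable model fits the game. They are complementary to ours, since our algorithm can be applied to the residual game. Rundel et al. (2026) select coalitions adaptively under a Gaussian process model. Uribarri and Matakos (2026) give lower bounds for exact computation.

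For monotone games it is folklore that bisection along a permutation finds a marginal contribution with probability proportional to its size. Related searches appear in Rubinfeld and Vasilyan (2019) and Axelrod et al. (2020), and our upper bound is not new in the monotone case. Without monotonicity, bisection fails because contributions of opposite sign cancel. Moreover, Ron et al. (2011) show that estimating the total influence $I$ of a Boolean function, the analogue of $V$ for the uniform measure, takes $\Omega(n/I)$ queries. Our algorithm never estimates $V$.

Halving sets of variables is standard in junta testing (Blais, 2009), and particle splitting goes back to Kahn and Harris (1951). To our knowledge, the exact conservation law behind our process (Lemma 1) is new. Our lower bounds use Assouad's method (see Tsybakov, 2009). From Ron et al. (2011) they borrow the device of hiding functions in one layer of a small threshold function. Kunsch et al. (2023) study adaptivity gaps for summable vectors in a different model, in which linear measurements of the vector itself are available.

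## 3 Problem Statement

A game consists of players $\mathcal N=\{1,\dots,n\}$, $n\ge2$, and a function $\nu:2^{\mathcal N}\to\mathbb R$ with $\nu(\emptyset)=0$. We call it *normalized* if $\max\nu-\min\nu\le1$. For $S\subseteq\mathcal N_i:=\mathcal N\setminus\{i\}$, let $\Delta_i(S)=\nu(S\cup\{i\})-\nu(S)$ and
$$w_S=\frac1{n\binom{n-1}{|S|}}=\int_0^1p^{|S|}(1-p)^{n-1-|S|}\,dp .$$
With all sums ranging over $S\subseteq\mathcal N_i$, define
$$\phi_i=\sum_S w_S\Delta_i(S),\qquad V_i=\sum_S w_S|\Delta_i(S)|,\qquad M_i=\sum_S w_S\Delta_i(S)^2 .$$
Here $\phi_i$ is the Shapley value of player $i$. The *variation* $V=\sum_iV_i$ is the expected sum of the absolute marginal contributions along a uniformly random permutation.

An algorithm may evaluate $\nu$ at most $T$ times and returns an estimate $\hat\phi$. Its *risk* is $\mathbb E\|\hat\phi-\phi\|_2^2$. It is *non-adaptive* if it selects all coalitions, with an arbitrary joint distribution, before seeing any worth. We write $H_n$ for the harmonic number and $\mathbf 1_S$ for the indicator vector of $S$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

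**The ideal sampler.** Suppose we draw $(i,S)$ with probability $q(i,S)$ and credit $w_S\Delta_i(S)/q(i,S)$ to player $i$. By Cauchy–Schwarz, the expected squared norm of this unbiased estimate is at least $V^2$, with equality for $q\propto w_S|\Delta_i(S)|$. With $T$ draws from this optimal distribution, the risk is $(V^2-\|\phi\|_2^2)/T$. The corresponding product of cost and second moment for ApproShapley is $n\sum_iM_i$. This is always at least $V^2$, and it equals $nV$ for $\{0,1\}$-valued games.

**Games of small variation.** Monotone games have $V=\nu(\mathcal N)$. In general, regrouping by coalition size gives
$$V=\sum_{k=1}^n\frac1k\,\mathbb E_{|S|=k}\sum_{i\in S}|\nu(S)-\nu(S\setminus\{i\})| .$$
Hence $V\le bH_n$ whenever the leave-one-out changes of every coalition sum to at most $b$. For predictions or losses in $[0,1]$, this covers:

- data valuation for learners with uniform stability $b/|S|$;
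- data valuation for $b$-nearest-neighbor rules;
- feature attribution with a fixed baseline for any average of decision trees of depth $b$.

For a submodular game with values in $[0,1]$, monotone or not, the positive leave-one-out changes sum to at most one. Since $\sum_i\phi_i\ge0$, this gives $V\le2H_n$.

## 4 Branching SVARM

We start from the two distributions of SVARM,
$$P^+(S)=\frac1{|S|\binom n{|S|}H_n}\quad(S\ne\emptyset),\qquad P^-(S)=\frac1{(n-|S|)\binom n{|S|}H_n}\quad(S\neq\mathcal N).$$
A *seed* $(A,p,O)$ is drawn in one of two equally likely ways:

- $A\sim P^+$, $\ p\sim\mathrm{Beta}(|A|,n-|A|+1)$, and $O=\emptyset$;
- $A\sim P^-$, $\ p\sim\mathrm{Beta}(|A|+1,n-|A|)$, and $O=\mathcal N$.

To *resample* a set $B$ in a coalition $S$ means to keep $S\setminus B$ and include each player of $B$ independently with probability $p$.

Let $L=\lceil\log_2n\rceil+1$, and note that $L\le2H_n$. For each *scale* $s\in\{1,2,4,\dots,2^{L-1}\}$, divide $\mathcal N$ into consecutive *blocks* of $s$ players, the last possibly shorter. The children of a block are the one or two blocks of the next smaller scale inside it. This defines a tree with root $\mathcal N$. Blocks of different scales count as different nodes.

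Algorithm 1 takes a unit of worth $\eta>0$ and a stopping scale $s$. In this section $s=1$. For normalized games one can always take $\eta=1$.

> **Algorithm 1: one run of Branching SVARM**
>
> 1. Set $Z\leftarrow0\in\mathbb R^n$. Draw a seed $(A,p,O)$ and evaluate $\nu(A)$ and $\nu(O)$.
> 2. Draw a Poisson process of rate $1/\eta$ on the interval between $\nu(O)$ and $\nu(A)$.
> 3. For each of its points $\theta$, call $\mathrm{Branch}_\theta(\mathcal N,A)$.
> 4. Return $Z$.
>
> **Procedure** $\mathrm{Branch}_\theta(B,S)$
>
> 1. Obtain $S'$ by resampling $B$ in $S$, and evaluate $\nu(S')$.
> 2. If $\theta$ is not between $\nu(S)$ and $\nu(S')$, return. Otherwise the call *finds* the pair $\{S,S'\}$ at $B$.
> 3. If $B$ has scale $s$, add $2H_n\eta\,\operatorname{sgn}(\nu(S)-\nu(S'))(\mathbf 1_S-\mathbf 1_{S'})$ to $Z$.
> 4. Otherwise, for each child $B'$ of $B$, call both $\mathrm{Branch}_\theta(B',S)$ and $\mathrm{Branch}_\theta(B',S')$.

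All calls use fresh randomness. The essential feature is that the process continues from both members of each pair. Suppose that, among the coalitions reachable by resampling $B$, a fraction $a$ lies above $\theta$. Coalitions above $\theta$ are then continued at rate $1-a$, and those below at rate $a$. By induction, either side continued at rate one would produce the correct frequencies further down the tree. The two rates sum to one, so the unknown $a$ cancels.

**Fixed budget.** The cost of a run is random, and rare runs are long. To respect a budget $T\ge4$, we abort any run that requests more than $\lfloor T/4\rfloor$ evaluations and count it as finished with output zero. We perform independent runs until the budget is exhausted. If $J$ runs have finished, Branching SVARM returns the mean of the first $2^{\lfloor\log_2J\rfloor}$ outputs. For $T<4$ it returns zero.

**Theoretical analysis.** The proofs are in Appendix A. We begin with the sampling frequencies, which are those of the ideal sampler.

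**Theorem 1.** *For every game, every $\eta>0$, every player $i$ and every $S\subseteq\mathcal N_i$, the expected number of times that a run finds $\{S,S\cup\{i\}\}$ at the leaf $\{i\}$ is exactly*
$$\frac{w_S|\Delta_i(S)|}{2H_n\eta}.$$
*In particular $\mathbb E[Z]=\phi$. A run uses at most $2+5V/\eta$ evaluations in expectation.*

The pairs found in one run are dependent. The next result shows that this dependence costs only a logarithmic factor.

**Theorem 2.** *For every game, every $\eta>0$ and every player $i$,*
$$\mathbb E[Z_i^2]\le4H_n^2(\eta V_i+M_i).$$

Aborting runs introduces a bias, which is included in the following bound.

**Theorem 3.** *For every game, every $\eta>0$ and every budget $T\ge1$, Branching SVARM satisfies*
$$\mathbb E\big[(\hat\phi_i-\phi_i)^2\big]\le\frac{CH_n^2}{T}\Big(1+\frac V\eta\Big)(\eta V_i+M_i)\qquad\text{for all }i .$$

For $\eta$ within a constant factor of $V$, the bound is $O\big((VV_i+M_i)\log^2n/T\big)$, with no assumption on the range of $\nu$. Normalized games satisfy $M_i\le V_i$, so for them no knowledge of $V$ is needed.

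**Corollary 1.** *For every normalized game, Branching SVARM with $\eta=1$ satisfies $\mathbb E[(\hat\phi_i-\phi_i)^2]\le CH_n^2(1+V)V_i/T$ for all $i$. Consequently,*
$$\mathbb E\|\hat\phi-\phi\|_2^2\le\frac{CH_n^2\,V(1+V)}T,\qquad \mathbb E\|\hat\phi-\phi\|_1\le CH_n\sqrt{\frac{nV(1+V)}T}.$$

If $V\ge1$ and $\|\phi\|_2\le V/2$, this risk is within a factor $O(\log^2n)$ of the ideal sampler's on the same game. Moreover, $O(n\log^2n/\varepsilon^2)$ evaluations give $\ell_1$ error $\varepsilon(1+V)$. That is the cost of only $O(\log^2n/\varepsilon^2)$ permutations.

## 5 Multiscale Branching SVARM

If many players have small erratic effects, following each effect to a leaf is wasteful, and it is better to stop at a larger scale. Let $\mu_p$ be the distribution that includes each player independently with probability $p$. For any $B\subseteq\mathcal N$, let $X\sim\mu_p$, let $X'$ result from resampling $B$ in $X$, and define
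$$V_B=\frac12\int_0^1\frac{\mathbb E|\nu(X)-\nu(X')|}{p(1-p)}\,dp,\qquad V(s)=\sum_{B\text{ of scale }s}V_B .$$
Then $V_{\{i\}}=V_i$ and $V(1)=V$. Resampling two disjoint sets in succession shows that $V_{B\cup B'}\le V_B+V_{B'}$, so $V(s)$ is nonincreasing. We define the *effective number of players* as
$$n_{\mathrm{eff}}=\min_s\ s\,(1+V(s))^2 .$$

The best scale is unknown. We therefore combine all scales by linear aggregation (Nemirovski, 2000), using the centered SVARM estimate
$$Y=2H_n\,(\nu(A)-\nu(O))\,(\mathbf 1_A-p\mathbf 1_{\mathcal N}).\tag{1}$$

> **Algorithm 2: Multiscale Branching SVARM**
>
> 1. If $T<8L$, return zero.
> 2. For each scale $s$, obtain $\psi_s$ from Branching SVARM with $\eta=1$, stopping scale $s$ and budget $\lfloor T/(2L)\rfloor$.
> 3. Average (1) over $\lfloor T/4\rfloor$ fresh seeds to obtain $\bar Y$.
> 4. Return the orthogonal projection of $\bar Y$ onto the span of the $\psi_s$.

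**Theoretical analysis.** The proof is in Appendix B.

**Theorem 4.** *For every normalized game and every budget, Algorithm 2 has risk at most $CH_n^3\,n_{\mathrm{eff}}/T$.*

The smallest scale gives the rate of Section 4, and the largest gives SVARM's rate $\tilde O(n/T)$. Intermediate scales can improve on both. For example, perturbing every worth by at most $\sigma\le 1$ increases each $V_B$ by $O(\sigma H_n)$. A normalized game within distance $\sigma$ of a game with polylogarithmic variation therefore has $n_{\mathrm{eff}}=\tilde O(1+n\sigma)$.

## 6 Lower Bounds

In this section let $\Lambda=\lceil\log_2(nT)\rceil$, and assume $n\ge C_0\Lambda$ for a sufficiently large absolute constant $C_0$. Some such restriction is necessary because $2^n$ evaluations give zero error. The proofs are in Appendix C.

First, neither of our algorithms can be improved by more than logarithmic factors.

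**Theorem 5.** *Consider any algorithm with budget $T$.*

1. *If $1\le v\le\sqrt n$ and $T\ge v^2$, its risk is at least $cv^2/(T\Lambda^2)$ on some normalized game with $V\le v$.*
2. *Let $\omega(s)\ge1$ be arbitrary numbers, one for each scale, and let $T\ge n$. Its risk is at least*
$$\frac{c\,\min\{n,\ \min_s s\,\omega(s)^2\}}{T\Lambda^2}$$
*on some normalized game with $V(s)\le\omega(s)$ for all $s$.*

Second, the improvement requires adaptivity.

**Theorem 6.** *Let $1\le v\le\sqrt n$ and $T\ge v^2$, and put $\rho=\min\{n/T,\ v/\sqrt T\}$. The minimax risk of non-adaptive algorithms over normalized games with $V\le v$ lies between $c\Lambda^{-7}\rho$ and $C\Lambda^{3/2}\rho$.*

*For $v=1$, the lower bound holds already for monotone $\{0,1\}$-valued games. On these games, every non-adaptive algorithm also has worst-case expected $\ell_1$ error at least $c\Lambda^{-7/2}\min\{1,\ n/\sqrt T\}$.*

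Thus $\ell_1$ error $\varepsilon<c\Lambda^{-7/2}$ requires $\tilde\Omega(n^2/\varepsilon^2)$ non-adaptive evaluations, compared with $\tilde O(n/\varepsilon^2)$ in Corollary 1. The theorem allows correlated coalitions and arbitrary postprocessing. It covers ApproShapley, all versions of SVARM in Kolpaczki et al. (2023), KernelSHAP, paired sampling, and any surrogate fitted to a sample drawn in advance.

## 7 Conclusion

Up to logarithmic factors, the variation of a game and its multiscale version determine the minimax cost of approximating the Shapley value. Among non-adaptive algorithms, coalition sampling followed by a projection is essentially optimal for every bound on the variation. Adaptive algorithms can do much better, because they can find marginal contributions at the ideal frequencies in an arbitrary game. Monotonicity and submodularity both help by bounding the variation, but neither is needed.

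**Limitations and future work.** Our results are theoretical. We have not optimized constants or logarithms, and we expect a practical advantage only for large $n$. The optimality statements concern classes of games, and individual games, such as additive ones, can be easier. A run needs $O(\log n)$ rounds of parallel evaluations, and we do not determine how few rounds suffice.

## A Branching SVARM Analysis

We treat an arbitrary stopping scale $s$.

**Notation.** Fix a block $D$ of scale at least $s$. A *$D$-pair* is an unordered pair $e=\{X,X'\}$ of distinct coalitions that agree outside $D$. Label it so that $\nu(X)\ge\nu(X')$, and set:

- $\delta_e=\nu(X)-\nu(X')$ and $z_e=\mathbf 1_X-\mathbf 1_{X'}$;
- $\pi_p(e)=\mu_p(X)\,\mathbb P(\text{resampling }D\text{ in }X\text{ gives }X')$, which is symmetric in $X$ and $X'$;
- $w_e=\int_0^1\pi_p(e)\frac{dp}{p(1-p)}$, which is finite because $X\neq X'$.

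Then $V_D=\sum_ew_e\delta_e$, and we define $M_D=\sum_ew_e\delta_e^2$. For $D=\{i\}$ and $e=\{S,S\cup\{i\}\}$ we have $w_e=w_S$, so $M_D=M_i$.

For $X\sim\mu_p$, the covariance of $\nu(X)$ and $\mathbb I_{i\in X}$ is $p(1-p)\,\mathbb E[\Delta_i(X\setminus\{i\})]$. The integral form of $w_S$ (Owen, 1972) therefore gives
$$\phi_i=\int_0^1\frac{\mathbb E[\nu(X)(\mathbb I_{i\in X}-p)]}{p(1-p)}\,dp .\tag{2}$$
Let $i\in D$ and let $X'$ result from resampling $D$ in $X$. By exchangeability, the numerator in (2) equals $\frac12\mathbb E[(\nu(X)-\nu(X'))(\mathbb I_{i\in X}-\mathbb I_{i\in X'})]$. Hence
$$\phi_i=\sum_ew_e\,\delta_e\,z_{e,i}\qquad(i\in D).\tag{3}$$

Finally, by the Beta integral, the joint density of a seed is
$$\frac{\mu_p(A)}{2H_n\,p}\quad(O=\emptyset,\ A\ne\emptyset),\qquad\frac{\mu_p(A)}{2H_n(1-p)}\quad(O=\mathcal N,\ A\neq\mathcal N).\tag{4}$$

### A.1 A single threshold

Fix $p\in(0,1)$ and a threshold $\theta$ that is not a value of $\nu$. Color each coalition according to whether its worth exceeds $\theta$. A pair is *split* if its members have different colors.

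Let $B$ be $D$ or an ancestor of $D$. A *$B$-cube* $Q$ is a maximal set of coalitions that agree outside $B$. Write $\mu_Q$ for $\mu_p$ conditioned on $Q$. This is the distribution obtained by resampling $B$ in any member of $Q$. For a $D$-pair $e\subseteq Q$, let $\pi_Q(e)=\pi_p(e)/\mu_p(Q)$.

Let $K_B(S,e)$ be the expected number of times that $\mathrm{Branch}_\theta(B,S)$, including its recursive calls, finds $e$ at $D$. It is zero unless $e$ is split and lies in the $B$-cube of $S$.

**Lemma 1 (conservation).** *For every $B$-cube $Q$, every split $D$-pair $e\subseteq Q$, and each of the two color classes $Q_0$ of $Q$,*
$$\sum_{S\in Q_0}\mu_Q(S)\,K_B(S,e)=\pi_Q(e).$$

*Proof.* We use induction from $D$ upwards. If $B=D$ and $e=\{X,X'\}$, exactly one member of $e$ lies in $Q_0$, and both sides equal $\mu_Q(X)\mu_Q(X')$.

Otherwise let $B'$ be the child of $B$ on the path to $D$. Apply the induction hypothesis to the $B'$-cube $Q'$ containing $e$, and multiply by $\mu_Q(Q')$. For either color class $Q_1$ of $Q$, this gives
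$$\sum_{S\in Q_1}\mu_Q(S)\,K_{B'}(S,e)=\pi_Q(e).\tag{5}$$
Let $a=\mu_Q(Q_0)$. For $S\in Q_0$, the definition of the procedure and (5) give
$$K_B(S,e)=\sum_{S'\in Q\setminus Q_0}\mu_Q(S')\big(K_{B'}(S,e)+K_{B'}(S',e)\big)=(1-a)K_{B'}(S,e)+\pi_Q(e).\tag{6}$$
Multiply by $\mu_Q(S)$, sum over $S\in Q_0$, and use (5) again. The result is $(1-a)\pi_Q(e)+a\pi_Q(e)=\pi_Q(e)$. ∎

**Lemma 2.** *Let $R_B(S)$ count the pairs that $\mathrm{Branch}_\theta(B,S)$ finds at $D$, with multiplicity. For every $S$:*

1. $\mathbb E[R_B(S)]\le1$;
2. $\mathbb E[R_B(S)^2]\le L\,\mathbb E[R_B(S)]$;
3. $\sum_e\sup_\theta K_B(S,e)\le L$, *where the sum is over all $D$-pairs.*

*Proof.* (1) For $B=D$ the count is zero or one. For the induction step, use the notation of (6). The sum of $\pi_Q(e)$ over split pairs $e\subseteq Q$ is the probability that $X\sim\mu_Q$ lies in $Q_0$ and leaves it when $D$ is resampled. This is at most $a$. Summing (6) over these pairs gives
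$$\mathbb E[R_B(S)]\le(1-a)\,\mathbb E[R_{B'}(S)]+a\le1 .$$

(2) We prove the bound with $L$ replaced by the number $h$ of nodes on the path from $B$ to $D$. The case $h=1$ is clear. For $h>1$, condition on an $S'$ whose color differs from that of $S$. The count is then a sum of two independent counts, with means $k_1,k_2\le1$ by part (1). Its second moment is at most
$$(h-1)(k_1+k_2)+2k_1k_2\le h(k_1+k_2).$$
For all other $S'$ the count is zero. Averaging over $S'$ proves the claim.

(3) For $B=D$, $K_B(S,e)$ is at most the probability that $\{S,S'\}=e$. These probabilities do not depend on $\theta$ and sum to at most one. By (6), each further node adds at most $\pi_Q(e)\mathbb I_{e\subseteq Q}$. This term is also independent of $\theta$ and sums to at most one. ∎

### A.2 Unbiasedness, cost and variance

**Lemma 3.** *A run with stopping scale $s$ has the following properties.*

1. *Each $D$-pair $e$ is found at $D$ exactly $w_e\delta_e/(2H_n\eta)$ times in expectation, and $\mathbb E[Z]=\phi$.*
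2. *The expected number of evaluations is at most $2+\big(\mathbb E|\nu(A)-\nu(O)|+4V(s)\big)/\eta$.*
3. *If $D$ has scale $s$ and $i\in D$, then $\mathbb E[Z_i^2]\le4H_n^2(\eta V_D+M_D)$.*

*Proof.* (1) Given the seed, the expected number of finds of $e$ is
$$\lambda_e=\frac1\eta\int K_{\mathcal N}(A,e)\,d\theta,$$
where $\theta$ ranges between $\nu(O)$ and $\nu(A)$. For fixed $\theta$ and $O$, the coalitions $A$ for which $\theta$ is in this range form exactly the color class not containing $O$. By (4) and Lemma 1 with $B=\mathcal N$,
$$\mathbb E[\lambda_e]=\frac1{2H_n\eta}\int_0^1\Big(\frac1p+\frac1{1-p}\Big)\pi_p(e)\,dp\int_{\mathbb R}\mathbb I_{\theta\text{ splits }e}\,d\theta=\frac{w_e\delta_e}{2H_n\eta}.$$
Each find at scale $s$ adds $2H_n\eta z_e$ to $Z$, so (3) gives $\mathbb E[Z]=\phi$.

(2) The seed costs at most two evaluations, and each call costs one. There are $\mathbb E|\nu(A)-\nu(O)|/\eta$ calls at the root in expectation. Each find at a scale $s'>s$ causes at most four calls. By part (1), the expected number of finds at scale $s'$ is $V(s')/(2H_n\eta)\le V(s)/(2H_n\eta)$. There are at most $L\le2H_n$ scales.

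(3) Let $R$ count all finds at $D$, so that $|Z_i|\le2H_n\eta R$. Given the seed, $R$ is a compound Poisson sum. Its conditional variance is $\eta^{-1}\int\mathbb E[R_{\mathcal N}(A)^2]\,d\theta$. Lemma 2(2) therefore yields
$$\mathbb E[R^2\mid\text{seed}]\le L\sum_e\lambda_e+\Big(\sum_e\lambda_e\Big)^2 .$$
Only pairs with $\delta_e>0$ contribute. For these, $\lambda_e\le(\delta_e/\eta)\sup_\theta K_{\mathcal N}(A,e)$. By Cauchy–Schwarz and Lemma 2(3),
$$\Big(\sum_e\lambda_e\Big)^2\le\sum_e\frac{\lambda_e}{\delta_e}\cdot\sum_e\lambda_e\delta_e\le\frac L\eta\sum_e\lambda_e\delta_e .$$
Taking expectations with part (1) gives $\mathbb E[Z_i^2]\le2H_nL(\eta V_D+M_D)$. ∎

*Proof of Theorems 1 and 2.* Apply Lemma 3 with $s=1$. It remains to show that $\mathbb E|\nu(A)-\nu(O)|\le V$. Given $O$ and $|A|$, the coalition $A$ is distributed as a prefix of a uniformly random permutation. The difference $|\nu(A)-\nu(O)|$ is at most the sum of the absolute marginal contributions along that permutation, and this sum has mean $V$. ∎

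### A.3 Fixed budget

**Lemma 4.** *Suppose a run uses at least one evaluation, and at most $\tau$ in expectation. Suppose $\mathbb E[Z_i]=\phi_i$ and $\mathbb E[Z_i^2]\le\zeta$. Then the fixed-budget rule of Section 4 gives $\mathbb E[(\hat\phi_i-\phi_i)^2]\le612\,\zeta\tau/T$.*

*Proof.* For $T<4$, use $\phi_i^2\le\zeta$. Let $T\ge4$. A run is aborted with probability at most $4\tau/T$. By Cauchy–Schwarz, the resulting squared bias is at most $4\zeta\tau/T$.

Consider an infinite sequence of independent, possibly aborted runs. Let $t_j\le T/4$ be their costs and $x_j$ the centered $i$-th coordinates of their outputs. Then $\mathbb E[t_j]\le\tau$ and $\mathbb E[x_j^2]\le\zeta$. Write $\Sigma_k=x_1+\dots+x_k$.

For a power of two $k$, let $E_k$ be the event that exactly $k$ runs are averaged. On $E_k$ we have $t_1+\dots+t_{2k}>T$, and hence
$$\sum_{a,b,d\le2k\text{ distinct}}t_at_bt_d\ \ge\ T\cdot\frac{3T}4\cdot\frac T2 .$$
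Fix such a triple. Split $\Sigma_k$ into the at most three terms with these indices and the remainder, which is independent of those three runs. For $k\le T/\tau$,
$$\mathbb E[\Sigma_k^2\,t_at_bt_d]\le4\Big(k\zeta\tau^3+3\zeta\frac T4\tau^2\Big)\le7\zeta T\tau^2 .$$
There are at most $8k^3$ triples, so $\mathbb E[(\Sigma_k/k)^2\,\mathbb I_{E_k}]\le150\,k\zeta\tau^2/T^2$. Summing over powers of two $k\le T/\tau$ gives at most $300\zeta\tau/T$. For larger $k$, the bounds $\mathbb E[(\Sigma_k/k)^2]\le\zeta/k$ sum to at most $2\zeta\tau/T$. Adding the bias by $(x+y)^2\le2x^2+2y^2$ proves the claim. ∎

*Proof of Theorem 3 and Corollary 1.* Insert Theorems 1 and 2 into Lemma 4. For the corollary, use $M_i\le V_i$, sum over $i$, and apply $\|x\|_1\le\sqrt n\|x\|_2$. ∎

## B Multiscale Branching SVARM Analysis

**Lemma 5.** *For a normalized game, the estimate (1) satisfies $\mathbb E[Y]=\phi$, $\|Y\|_\infty\le2H_n$, and $\mathbb E\langle x,Y\rangle^2\le2H_n\|x\|_2^2$ for all $x\in\mathbb R^n$. In particular, $\|\phi\|_2^2\le2H_n$.*

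*Proof.* The bound on $\|Y\|_\infty$ is immediate. Unbiasedness follows from (4) and (2), because $\mathbf 1_X-p\mathbf 1_{\mathcal N}$ is centered under $\mu_p$ and the excluded coalition $A=O$ would contribute zero. By (4) again,
$$\mathbb E\langle x,Y\rangle^2\le2H_n\int_0^1\frac{\mathbb E_{X\sim\mu_p}\langle x,\mathbf 1_X-p\mathbf 1_{\mathcal N}\rangle^2}{p(1-p)}\,dp=2H_n\|x\|_2^2 .$$
The last claim follows from Jensen's inequality with $x=\phi$. ∎

*Proof of Theorem 4.* For $T<8L$, use $\|\phi\|_2^2\le2H_n$ and $n_{\mathrm{eff}}\ge1$. Otherwise, by Lemma 3, a run with stopping scale $s$ has expected cost at most $3+4V(s)$ and satisfies $\mathbb E\|Z\|_2^2\le8H_n^2sV(s)$. Lemma 4 gives
$$\mathbb E\|\psi_s-\phi\|_2^2\le CH_n^3\,s\,(1+V(s))^2/T .$$
Let $\Pi$ be the projection onto the span of the $\psi_s$. Then
$$\|\Pi\bar Y-\phi\|_2^2=\|\Pi\phi-\phi\|_2^2+\|\Pi(\bar Y-\phi)\|_2^2 .$$
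The first term is at most $\min_s\|\psi_s-\phi\|_2^2$. The projection has rank at most $L$ and is independent of $\bar Y$. By Lemma 5, the second term therefore has mean at most $2H_nL/\lfloor T/4\rfloor$. ∎

## C Lower Bound Analysis

**Notation.** Let $k$ be even with $2\le k\le n/2$, and let $\mathcal K=\{1,\dots,k\}$. Let $\mathcal C$ consist of $m=20\Lambda$ further players.

For $\sigma\in\{\pm1\}^{k/2}$ and $\gamma>0$, set $u_{2j-1}=\gamma\sigma_j$, $u_{2j}=-\gamma\sigma_j$, and $u(S)=\sum_{i\in S}u_i$. Write $\sigma^j$ for $\sigma$ with its $j$-th sign flipped.

Given $j$ and $p$, let $U$ include each player of $\mathcal K\setminus\{2j-1,2j\}$ independently with probability $p$. We will always have $k\gamma^2\le1$. Then $u(U)$ is centered with variance at most $1/4$, so
$$\mathbb P(|u(U)|\le1)\ge3/4.\tag{7}$$

### C.1 A common reduction

Suppose that each $\sigma$ determines a distribution of functions $g:2^{\mathcal K}\to[0,1]$. Draw an independent copy $g_a$ for every $a\subseteq\mathcal C$ of size $m/2$. There are at least $2^{m/2}\ge(nT)^{10}$ such sets. Define
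$$\nu(S)=\begin{cases}0&\text{if }|S\cap\mathcal C|<m/2,\\ g_{S\cap\mathcal C}(S\cap\mathcal K)&\text{if }|S\cap\mathcal C|=m/2,\\ 1&\text{if }|S\cap\mathcal C|>m/2.\end{cases}$$
This game is normalized. It is monotone and $\{0,1\}$-valued if all $g_a$ are. Along any permutation, at most two players of $\mathcal C$ have a nonzero marginal contribution, so $\sum_{i\in\mathcal C}V_i\le2$. Each informative query evaluates one $g_a$ at one subset of $\mathcal K$.

**Lemma 6.** *Let $\mathcal G$ be a class of games, and consider either adaptive or non-adaptive algorithms. Suppose that $\beta\ge(nT)^{-4}$ and that the following hold.*

- *Membership: for every $\sigma$, $\nu\in\mathcal G$ with probability at least $19/20$.*
- *Separation: for all $\sigma,j,p$, we have $\sigma_j\,\mathbb E[g(U\cup\{2j-1\})-g(U\cup\{2j\})]\ge\beta$.*
- *Indistinguishability: for every deterministic algorithm of the given kind, the distributions $P_\sigma$ of its answers satisfy $\operatorname{avg}_{\sigma,j}\mathrm{TV}(P_\sigma,P_{\sigma^j})\le2/3$.*

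*Then every randomized algorithm of that kind has $\sup_{\nu\in\mathcal G}\mathbb E\|\hat\phi-\phi\|_q^q\ge ck(\beta/\Lambda)^q$ for $q\in\{1,2\}$.*

*Proof.* The integral form of $w_S$ and the identity $\binom m{m/2}\int_0^1(p(1-p))^{m/2}dp=\frac1{m+1}$ give
$$(m+1)(\phi_{2j-1}-\phi_{2j})=\operatorname{avg}_a\mathbb E_{p,U}\big[g_a(U\cup\{2j-1\})-g_a(U\cup\{2j\})\big],$$
where $p\sim\mathrm{Beta}(\frac m2+1,\frac m2+1)$. The right side averages at least $(nT)^{10}$ independent variables in $[-1,1]$. By separation and Chebyshev's inequality, with probability at least $29/30$,
$$\sigma_j(\phi_{2j-1}-\phi_{2j})\ge\frac\beta{2(m+1)}\qquad\text{for all }j.\tag{8}$$

Draw $\sigma$ uniformly and fix the algorithm's internal randomness. Guess $\sigma_j=1$ if $\hat\phi_{2j-1}\ge\hat\phi_{2j}$, and $\sigma_j=-1$ otherwise. By indistinguishability, the expected fraction of wrong guesses is at least $\frac12(1-\frac23)=\frac16$. If we count errors only when (8) holds and $\nu\in\mathcal G$, the expected fraction is still at least $\frac16-\frac1{30}-\frac1{20}=\frac1{12}$. Each such error forces an estimation error of at least $\beta/(4(m+1))$ for one of the two players involved. Averaging over the internal randomness completes the proof. ∎

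### C.2 Adaptive algorithms

*Proof of Theorem 5.* Assume $k\le16T$ and put $\gamma=1/(4\sqrt T)$. Let $W\sim N(u,I_k/k)$ and
$$g(S)=\Phi(\langle W,\mathbf 1_S\rangle),$$
where $\Phi$ is the standard normal distribution function. Write $W_a$ for the vector belonging to $g_a$.

*Membership.* Let $B\subseteq\mathcal K$. Resampling $B$ in $X\sim\mu_p$ changes $\langle W_a,\mathbf 1_{X\cap\mathcal K}\rangle$ by a variable with second moment $2p(1-p)\|W_a|_B\|_2^2$. The function $\Phi$ is 1-Lipschitz, all sets $a$ are equally likely under $\mu_p$, and $\int_0^1(p(1-p))^{-1/2}dp=\pi$. Thus $V_B\le\pi\operatorname{avg}_a\|W_a|_B\|_2$.

The set $\mathcal K$ meets $\lceil k/s\rceil$ blocks of scale $s$. Subadditivity and Cauchy–Schwarz give
$$V(s)\le2+\pi\sqrt{\lceil k/s\rceil}\;\operatorname{avg}_a\|W_a\|_2 .$$
Since $\mathbb E\|W\|_2^2\le2$, Markov's inequality shows that, with probability at least $19/20$,
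$$V(s)\le C\sqrt{\lceil k/s\rceil}\qquad\text{for all }s.\tag{9}$$

*Separation.* We have $\mathbb E[g(S)]=\Phi\big(u(S)/\sqrt{1+|S|/k}\big)$. For fixed $U$, the signed mean difference is therefore nonnegative, and it is at least $c\gamma$ when $|u(U)|\le1$. By (7), we may take $\beta=c\gamma$.

*Indistinguishability.* A query reveals one linear functional of one $W_a$. Orthogonalize it against the earlier functionals for the same $a$. It then either reveals nothing new or reveals $\langle x,W_a\rangle$ for a unit vector $x$ determined by the past. Given the past, this observation has distribution $N(\langle x,u\rangle,1/k)$.

Flipping $\sigma_j$ changes this distribution by Kullback–Leibler divergence $2k\gamma^2(x_{2j-1}-x_{2j})^2$. These divergences sum over $j$ to at most $4k\gamma^2$. By the chain rule,
$$\operatorname{avg}_j\mathrm{KL}(P_\sigma\|P_{\sigma^j})\le8\gamma^2T=1/2 .$$
Pinsker's and Jensen's inequalities bound the average total variation distance by $1/2$.

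Lemma 6 now gives risk at least $ck/(T\Lambda^2)$ over normalized games satisfying (9). Multiplying all games by $\alpha\le1$ multiplies each $V(s)$ by $\alpha$ and the minimax risk by $\alpha^2$.

For part 1, take $k=\max\{2,2\lfloor v^2/4\rfloor\}$ and a small constant $\alpha$. For part 2, take $k=2\lfloor n/4\rfloor$ and $\alpha=c\sqrt{\kappa/n}$, where $\kappa=\min\{n,\min_ss\,\omega(s)^2\}$. Since $s<2n$, the scaled games satisfy $V(s)\le\sqrt{\kappa/s}\le\omega(s)$ when $c$ is small enough. ∎

### C.3 Non-adaptive algorithms

*Proof of the upper bound in Theorem 6.* For $T=1$, return zero and use Lemma 5. Otherwise, average (1) over $\lfloor T/2\rfloor$ seeds to obtain $\bar Y$. Let $\hat\phi$ be its Euclidean projection onto the $\ell_1$ ball of radius $v$. This ball contains $\phi$, so
$$\|\hat\phi-\phi\|_2^2\le\langle\bar Y-\phi,\hat\phi-\phi\rangle\le\min\big\{\|\bar Y-\phi\|_2^2,\ 2v\|\bar Y-\phi\|_\infty\big\}.$$
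By Lemma 5 and Hoeffding's maximal inequality, the two terms have means $O(nH_n/T)$ and $O(vH_n\sqrt{\log(2n)/T})$. ∎

*Proof of the lower bounds in Theorem 6.* We hide $u$ under noise at every scale and release only the outcome of a comparison with a random threshold. Nearby queries share most of their noise. However, they are informative only when they lie close to the threshold, and a non-adaptive algorithm cannot arrange this.

*Construction.* Rounding $v$ down loses only a constant, so let $v$ be an integer. Put
$$k=\max\Big\{2,\ 2\Big\lfloor\tfrac12\min\{n/2,\ v\sqrt T\}\Big\rfloor\Big\},\qquad\gamma=\frac1{12\sqrt{T\Lambda}},\qquad\Gamma=10\Lambda^2 .$$
Then $\gamma\le v/k$ and $k\gamma^2\le1$. Let $d\ge0$ be the least integer with $v2^d\ge k$, so that $d+1\le\Lambda$.

Order $\mathcal K$ uniformly at random. For $0\le\ell\le d$, let $\mathcal K_\ell$ consist of the first $\min\{k,v2^\ell\}$ players. Let $\ell(i)$ be the first level containing $i$. Then $\sum_i2^{-\ell(i)}\le v\Lambda$.

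Draw independent standard Gaussians $G_\ell(R)$ for all $\ell$ and all $R\subseteq\mathcal K_\ell$. Let $\bar G_\ell(R)$ be their values clipped to $[-\Lambda,\Lambda]$. Draw $\theta$ uniformly from $[-\Gamma,\Gamma]$, independently of everything else. Define
$$F(S)=b(S)+\sum_{\ell=0}^d2^{-\ell}\,\bar G_\ell(S\cap\mathcal K_\ell),\qquad g(S)=\mathbb I_{u(S)+F(S)>\theta}.$$
Here $b(S)=6\Lambda\sum_{i\in S}2^{-\ell(i)}$ if $v=1$, and $b=0$ otherwise. In both cases $|F|\le6\Lambda^2+2\Lambda\le\Gamma-2$. Each $g_a$ has its own order, Gaussians and threshold.

*Membership.* Adding player $i$ changes the Gaussian sum by at most $4\Lambda2^{-\ell(i)}$.

If $v=1$, then $\gamma\le1/k\le2\cdot2^{-d}$. The increase in $b$ thus outweighs any decrease in the other terms. Hence $g$ is monotone, and $\nu$ is a monotone $\{0,1\}$-valued game with $V=1$.

If $v>1$, averaging over $\theta$ gives, for every $S$,
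$$\mathbb E|g(S\cup\{i\})-g(S)|\le\frac{4\Lambda\,\mathbb E[2^{-\ell(i)}]+\gamma}{2\Gamma}.$$
Hence $\mathbb E[V]\le2+(4v\Lambda^2+v)/(2\Gamma)\le3v$, and $V\le60v$ with probability at least $19/20$. In this case we divide the games by 60 after applying Lemma 6, which costs only a constant.

*Separation.* By symmetry, $F(U\cup\{2j-1\})$ and $F(U\cup\{2j\})$ have the same distribution for fixed $U$. The signed mean difference is therefore
$$\mathbb P\big(u(U)-\gamma\le\theta-F(U\cup\{2j\})<u(U)+\gamma\big).$$
It is nonnegative, and it equals $\gamma/\Gamma$ when $|u(U)|\le1$. By (7), we may take $\beta=3\gamma/(4\Gamma)$.

*Indistinguishability.* Fix the list of at most $T$ queries. We construct a Gaussian transcript that determines the answers with high probability, and then bound the information in that transcript.

**Step 1: cells.** A *cell of level $\ell$* is a maximal set of queries to the same $g_a$ that agree on its set $\mathcal K_\ell$. Call the orders *good* if any two queries $S,S'$ in a common cell of level $\ell<d$ satisfy
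$$|S\triangle S'|\le\frac{4\Lambda k}{v2^\ell}.\tag{10}$$
Two fixed queries at distance $h$ agree on $\mathcal K_\ell$ with probability at most $\exp(-hv2^\ell/k)$. The orders therefore fail to be good with probability at most $T^2\Lambda e^{-4\Lambda}$. The queries involve at most $T\Lambda$ Gaussians, and the probability that any of them is clipped is at most $2T\Lambda e^{-\Lambda^2/2}$. For large $C_0$, both probabilities are below $1/20$.

**Step 2: the transcript.** For a cell $Q$ of level $\ell$, let $r_Q$ be its first query in the list, and set
$$y_Q=u(r_Q)+\sum_{t=0}^\ell2^{-t}G_t(r_Q\cap\mathcal K_t).$$
Give an observer all orders and thresholds, whose distribution does not depend on $\sigma$. Then reveal values $y_Q$ level by level, starting with all cells of level zero. Call a query $S$ *open at level $\ell$* if its cell $Q$ of that level has been revealed and
$$|y_Q+b(S)-\theta|\le5\Lambda2^{-\ell}.\tag{11}$$
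Reveal a cell of level $\ell+1$ exactly when it contains a query that is open at level $\ell$. This rule does not involve $\sigma$.

Suppose that the orders are good and no clipping occurs. For $S$ in a cell $Q$ of level $\ell<d$, inequality (10) and $\gamma\le v/k$ give
$$|u(S)+F(S)-y_Q-b(S)|\le\gamma|S\triangle r_Q|+\Lambda2^{-\ell}\le5\Lambda2^{-\ell}.$$
At level $d$ the left side is zero. The observer can therefore read off $g(S)$ from the sign of $y_Q+b(S)-\theta$, either at the first level where $S$ is not open or at level $d$.

**Step 3: the information in the transcript.** Fix good orders. Let $Q$ be a newly revealed cell of level $\ell$, with parent cell $Q'$. At level zero, use $r_{Q'}=\emptyset$ and $y_{Q'}=0$. The parent has already been revealed, and the level-$\ell$ Gaussian of $Q$ has not been used. Given the past,
$$y_Q\sim N\big(y_{Q'}+u(r_Q)-u(r_{Q'}),\ 4^{-\ell}\big).$$
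Put $x=\mathbf 1_{r_Q}-\mathbf 1_{r_{Q'}}$. Flipping $\sigma_j$ changes this distribution by divergence $2\gamma^24^\ell(x_{2j-1}-x_{2j})^2$. The sum over $j$ is at most $4\gamma^24^\ell|r_Q\triangle r_{Q'}|$.

The cells of level zero contribute at most $4\gamma^2kT$ in total. Now let $\ell\ge1$. Each threshold is independent of all the variables $y_Q$, revealed or not. A given query therefore satisfies (11) at level $\ell-1$ with probability at most
$$\frac{10\Lambda2^{-(\ell-1)}}{2\Gamma}=\frac{2^{-\ell}}\Lambda .$$
So at most $T2^{-\ell}/\Lambda$ cells of level $\ell$ are revealed in expectation. By (10) applied to their parents, they contribute at most
$$\frac{T2^{-\ell}}\Lambda\cdot4\gamma^24^\ell\cdot\frac{8\Lambda k}{v2^\ell}\le32\gamma^2kT .$$
Sum over the at most $\Lambda$ levels and divide by $k/2$. By the chain rule, the divergence between the transcripts under $\sigma$ and $\sigma^j$, averaged over $j$, is at most $64\gamma^2T\Lambda<1/2$.

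For good orders, Pinsker's inequality bounds the average total variation distance between the transcripts by $1/2$. Adding the probability of bad orders and the probabilities of clipping under both hypotheses gives
$$\operatorname{avg}_{\sigma,j}\mathrm{TV}(P_\sigma,P_{\sigma^j})\le\frac12+\frac3{20}<\frac23 .$$

All conditions of Lemma 6 now hold. Since $\beta/\Lambda\ge cT^{-1/2}\Lambda^{-7/2}$ and $k\ge c\min\{n,v\sqrt T\}$, the lemma gives the claimed risk bound with $q=2$ and the claimed $\ell_1$ bound with $q=1$. ∎
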